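# The Delay Margin of Multi-Loop Exact-Memory Control for Slowly Varying LPV Systems with Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact-memory controller contains a copy of the plant's delay operator, but its gains do not depend on the value of the delay. This paper asks how large a delay range such a linear controller can stabilize if it may contain any finite number of copies. We consider LPV plants that are stabilizable and detectable at each point of a compact parameter set, with sufficiently slow variation of the parameter and the delay. The range $[0,\bar\tau]$ can then be stabilized if and only if $\bar\tau<h(p)$ for every frozen unstable pole $p$. The function $h$ is explicit and equals $2/p$ for real $p>0$. For time-invariant plants, an explicit controller with one delay loop per unstable pole suffices, and fewer loops do not suffice in general. With $N$ loops, the margin of a single-input time-invariant plant lies within absolute constant factors of $1/(R+E/N)$. Here $R$ is the largest modulus of the unstable poles and $E$ is the sum of their real parts.

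## 1 Introduction

When an input delay is measured, the controller can reproduce it internally. Controllers that copy the delays of the plant were studied by de Oliveira and Geromel [1] and, for linear parameter-varying (LPV) systems, by Briat, Sename and Lafay [2]. Yuan and Wu [3] showed that an internal delay loop makes synthesis with integral quadratic constraints (IQCs) convex. Wu [4] extended this exact-memory design to LPV plants with time-varying input delays.

These results are sufficient conditions. When they fail, one cannot tell whether the cause is the multipliers, the Lyapunov function or the controller structure. One might expect enough copies of the delay to remove every structural obstacle. Copies of a real parameter can approximate any continuous gain schedule, and a predictor tuned to the delay compensates any known constant delay [5].

Structural limits have been studied for memoryless time-invariant controllers. Middleton and Miller [6] showed that each nonzero unstable pole bounds the achievable delay margin, by $2/p$ for a real pole and by $2\pi/|p|$ for an imaginary one. Ju and Zhang [7, 8] refined the upper bounds, using a one-variable maximization for complex poles. Lower bounds were obtained by analytic interpolation [9, 10]. The upper bounds in these works are known to be tight only in special cases, and periodic controllers escape them altogether [11]. None of these results covers a controller whose own delay changes with that of the plant.

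This paper determines the limit of the exact-memory structure when any finite number of delay loops is allowed. We know of no earlier treatment of this question. There are three contributions.

- No number of loops overcomes the single-pole bound $h(p)$ (Theorem 1). Memory of the delayed signals is therefore strictly weaker than scheduling on the value of the delay.
- For sufficiently slow variations, this bound is the only obstruction for a stabilizable and detectable multivariable LPV plant (Theorems 2 and 3). Zeros, multiplicities and interactions between poles have no effect on the margin.
- With $N$ loops and $n_u$ inputs, $\bar\tau$ times the sum of the unstable real parts is at most $2Nn_u$, and the constant 2 is sharp. For single-input time-invariant plants, we determine the margin for every $N$ up to absolute constants (Theorem 4).

Replacing a delay by an all-pass function is the device of [6], and we claim no novelty for $h(p)$ as a bound on memoryless control. Our use of a Banach algebra follows the tradition of delay-independent stabilization [12]. The small-gain step in Theorem 4 is the one used in [9].

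The upper bounds hold for all rate bounds. The constructions need sufficiently small rates, and the margin at a prescribed positive rate is not determined here.

**Notation.** $\bar{\mathbf C}_+$ is the closed right half-plane, and an eigenvalue in $\bar{\mathbf C}_+$ is called unstable. A rational function is stable if it is proper and has no pole in $\bar{\mathbf C}_+$. It is real if its coefficients are real. Its supremum norm on $\bar{\mathbf C}_+$ is $\|\cdot\|_\infty$.

Section 2 states the problem, Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

## 2 Problem Formulation

We use the plant of [4],
$$
\begin{bmatrix}\dot x_p\\ e\\ y\end{bmatrix}=
\begin{bmatrix}A(\rho)&B_1(\rho)&B_2(\rho)\\ C_1(\rho)&D_{11}(\rho)&D_{12}(\rho)\\ C_2(\rho)&D_{21}(\rho)&0\end{bmatrix}
\begin{bmatrix}x_p\\ d\\ \mathcal Du\end{bmatrix},\tag{1}
$$
where $u\in\mathbf R^{n_u}$ and $(\mathcal Du)(t)=u(t-\tau(t))$. The delay $\tau(t)\in[0,\bar\tau]$, with $\bar\tau>0$, and the parameter $\rho(t)\in\mathcal P$ vary independently, subject to $|\dot\tau|\le r$ and $|\dot\rho|\le\nu$. The plant is time-invariant if $\mathcal P$ is a single point.

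**Assumption 1.** The set $\mathcal P$ is compact, the matrices in (1) are continuous, and $(A(\rho),B_2(\rho),C_2(\rho))$ is stabilizable and detectable for each fixed $\rho$.

This assumption is in force throughout.

**Definition 1.** An *$N$-loop exact-memory controller* is a system
$$
\begin{bmatrix}\dot x_c\\ v\end{bmatrix}=
\begin{bmatrix}A_c(\rho)&B_{c1}(\rho)&B_{c2}(\rho)\\ C_c(\rho)&D_{c1}(\rho)&D_{c2}(\rho)\end{bmatrix}
\begin{bmatrix}x_c\\ y\\ v-\mathcal Dv\end{bmatrix},\qquad u=v_1,\tag{2}
$$
of any finite order, where $v=(v_1,\dots,v_N)\in\mathbf R^{Nn_u}$. Its gains are real and continuous, and $I-D_{c2}$ is invertible.

The controller *tolerates* $\bar\tau$ if, for some $r,\nu>0$, the closed loop is well posed and uniformly exponentially stable over all admissible trajectories. Let $\tau_N$ be the supremum of the values tolerated by $N$-loop controllers, and let $\tau_\infty=\sup_N\tau_N$.

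The structure of [3, 4] is the case $N=1$. Setting $B_{c2}=0$ and $D_{c2}=0$ gives a memoryless controller.

For $p=\sigma+j\eta$ with $\sigma>0$, define an all-pass function and its phase lag by
$$
b_p(s)=\frac{1-s/p}{1+s/\bar p},\qquad
\beta_p(\omega)=\int_0^\omega\frac{2\sigma\,dx}{\sigma^2+(x-\eta)^2}=2\arg\Big(1+\frac{j\omega}{\bar p}\Big).\tag{3}
$$
Thus $b_p(j\omega)=e^{-j\beta_p(\omega)}$. The largest phase delay is
$$
h(p)=\sup_{\omega\ne0}\frac{\beta_p(\omega)}{\omega}.\tag{4}
$$
On the imaginary axis, set $h(j\eta)=2\pi/|\eta|$ and $h(0)=\infty$. Then $h(\bar p)=h(p)$, and
$$
h(p)\le 2/\sigma,\qquad h(p)\le 2\pi/|p|.\tag{5}
$$
The first inequality follows from the integral in (3), and is an equality for real $p$. The second holds because $|\beta_p|<2\pi$ everywhere, while $|\beta_p(\omega)|\le2\arcsin|\omega/p|\le\pi|\omega/p|$ for $|\omega|\le|p|$.

For constant $\rho$ and $\tau$, the closed loop has characteristic function $\chi(s,e^{-s\tau})$, where
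$$
\chi(s,z)=\det\begin{bmatrix}sI-A&0&-z\,[B_2\ \ 0]\\ -B_{c1}C_2&sI-A_c&-(1-z)B_{c2}\\ -D_{c1}C_2&-C_c&I-(1-z)D_{c2}\end{bmatrix}.\tag{6}
$$
This polynomial has three properties that we will use.

- Its degree in $z$ is at most $Nn_u$.
- Its degree in $s$ is the total state dimension $n$, with leading coefficient $c(z)=\det(I-(1-z)D_{c2})$.
- The polynomial $\det(sI-A)$ divides $\chi(s,0)$.

## 3 Output Feedback Limits and Synthesis

We first leave the number of loops free, and then fix it.

### 3.1 Exact-Memory Control with Any Number of Loops

The substitution argument of [6] can be applied to all copies of the delay at once.

**Lemma 1.** *Fix $\rho$, and suppose that (1)–(2) is exponentially stable for every constant $\tau\in[0,\bar\tau]$. Then $c(z)\neq0$ for $|z|\le1$. If $\operatorname{Re}q>0$ and $h(q)\le\bar\tau$, then $\chi(s,b_q(s))\ne0$ on $\bar{\mathbf C}_+$.*

*Proof:* We have $c(0)\ne0$ by definition. Suppose that $c(e^{-s_0\bar\tau})=0$ with $\operatorname{Re}s_0\ge0$. Put $s_k=s+2\pi jk/\bar\tau$. As $k\to\infty$,
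$$s_k^{-n}\chi(s_k,e^{-s_k\bar\tau})\to c(e^{-s\bar\tau})$$
locally uniformly in $s$. Hurwitz's theorem gives characteristic roots whose real parts tend to $\operatorname{Re}s_0$. This contradicts exponential stability and proves the first claim. It follows that $\chi(s,z)\ne0$ for all large $|s|$, uniformly in $|z|\le1$.

Now consider $\chi(s,b_q(ts))$ for $t\in[0,1]$. At $s=j\omega\neq0$ we have $b_q(jt\omega)=e^{-j\omega\tau}$ with $\tau=\beta_q(t\omega)/\omega\in[0,\bar\tau]$. Also $b_q(0)=1$. Hence no zero lies on the imaginary axis.

Since $|b_q|\le1$ on $\bar{\mathbf C}_+$, the zeros there are bounded uniformly in $t$. By the argument principle, their number is independent of $t$. It is zero at $t=0$, because $\chi(s,1)$ is Hurwitz. *Q.E.D.*

**Theorem 1.** *Suppose that a controller (2), with any $N$, is exponentially stabilizing for all constant $(\rho,\tau)\in\mathcal P\times[0,\bar\tau]$. Then*
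$$
\bar\tau<h(p)\quad\text{for every }\rho\in\mathcal P\text{ and every unstable eigenvalue }p\text{ of }A(\rho).\tag{7}
$$
*If these closed loops have $\mathcal L_2$ gain at most $\gamma$ from $d$ to $e$, then, for each $\rho$,*
$$
\gamma\ge\|C_1(qI-A)^{-1}B_1+D_{11}\|\quad\text{whenever }\operatorname{Re}q>0\text{ and }h(q)\le\bar\tau.\tag{8}
$$

*Proof:* Suppose that $h(p)\le\bar\tau$ for an unstable eigenvalue $p$. Recall that $\chi(p,0)=0$. If $\operatorname{Re}p>0$, this contradicts Lemma 1, since $b_p(p)=0$.

If $p=j\eta$, then for $|\omega|\ge|\eta|$ the values $e^{-j\omega\tau}$, $0\le\tau\le\bar\tau$, cover the unit circle. So $\chi(j\omega,\cdot)$ has no zero on that circle. It has none inside the circle for large $|\omega|$, and hence none at $\omega=\eta$. This again contradicts $\chi(p,0)=0$.

For (8), let $\mathcal T(s,z)$ be the closed-loop transfer matrix. By Lemma 1, $\mathcal T(s,b_q(s))$ is stable. Each of its values on the imaginary axis is a frequency-response value for some delay in $[0,\bar\tau]$. Its norm at $s=q$ is therefore at most $\gamma$. At that point $z=0$, so the plant receives no control input and $\mathcal T(q,0)$ is the matrix in (8). *Q.E.D.*

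To prove that (7) is sufficient, we first treat one pole, allowing complex coefficients.

**Lemma 2.** *Let $p\in\bar{\mathbf C}_+$ and $\bar\tau<h(p)$. There is a stable, strictly proper $T$ of degree at most two, real if $p$ is real, such that $T(p)=1$ and*
$$
1-T(s)(1-e^{-s\tau})\ne0\qquad\text{on }\bar{\mathbf C}_+\times[0,\bar\tau].\tag{9}
$$

*Proof:* Since $|1-e^{-s\tau}|\le|s|\tau$ on $\bar{\mathbf C}_+$, condition (9) holds whenever $\bar\tau\|sT\|_\infty<1$. For $p=0$, take $T=\epsilon/(s+\epsilon)$ with $0<\epsilon<1/\bar\tau$.

For $p=\sigma+j\eta\neq0$, we may assume $\eta\ge0$ by conjugation. We construct a strictly proper $g$ whose only pole in $\bar{\mathbf C}_+$ is a simple pole at $p$. It will satisfy $|g(j\omega)|>1$ on an interval $(\omega_1,\omega_2)$ and $|g(j\omega)|<1$ outside its closure. In addition, a continuous argument $\theta_\tau$ of $g(j\omega)e^{-j\omega\tau}$ will satisfy
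$$
-2\pi<\theta_\tau(\omega_1)<0<\theta_\tau(\omega_2)<2\pi\qquad(0\le\tau\le\bar\tau).\tag{10}
$$
If $\sigma=0$, the Nyquist contour is indented to the left of $p$.

Under these conditions, the Nyquist plot avoids the point 1 and has one net counterclockwise crossing of the ray $(1,\infty)$. The contour encloses one pole, so $1-ge^{-s\tau}$ has no zero in $\bar{\mathbf C}_+$. Then $T=g/(g-1)$ has the required properties, because
$$1-T(1-z)=\frac{1-gz}{1-g}.$$

*Case $\sigma>0$.* Since $\beta_p(\omega)\ge|\beta_p(-\omega)|$ for $\omega>0$, there is $\omega_2>0$ with $\beta_p(\omega_2)>\bar\tau\omega_2$. If $\eta=0$, take $\omega_1=-\omega_2$ and $\delta=0$. Otherwise take $\omega_1=0$ and $0<\delta<\beta_p(\omega_2)-\bar\tau\omega_2$. With $\omega_c=(\omega_1+\omega_2)/2$, put
$$
g(s)=\frac{\kappa e^{-j\delta}}{b_p(s)\,[1+\epsilon(s-j\omega_c)]},\qquad \kappa=|1+j\epsilon(\omega_2-\omega_c)|.
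$$
The modulus condition holds, and
$$\theta_\tau(\omega)=\beta_p(\omega)-\tau\omega-\delta-\arctan\big(\epsilon(\omega-\omega_c)\big).$$
This satisfies (10) for small $\epsilon>0$.

*Case $\sigma=0$.* Take $0<\delta<2\pi-\bar\tau\eta$, $\omega_1=\eta-\epsilon$, $\omega_2=\eta+\epsilon$, and
$$
g(s)=\kappa e^{-j\delta}\frac{s-j\eta+\epsilon^2}{(s-j\eta)(s-j\eta+1)}.
$$
The modulus decreases strictly with $|\omega-\eta|$. Choose $\kappa>0$ to make it 1 at $\omega_1$ and $\omega_2$. Between these frequencies, the indentation adds $\pi$ to the phase and the numerator adds $\pi+o(1)$ as $\epsilon\to0$. Hence, uniformly in $\tau$,
$$\theta_\tau(\omega_1)\to-\delta-\tau\eta,\qquad \theta_\tau(\omega_2)\to2\pi-\delta-\tau\eta.$$
Again (10) holds for small $\epsilon$. *Q.E.D.*

The additional loops allow us to multiply these single-pole designs. Choose continuous $F(\rho)$ and $L(\rho)$ such that $A-B_2F$ and $A-LC_2$ are Hurwitz for each $\rho$. Stabilizing Riccati solutions provide such gains. Set
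$$
M(s)=I-F(sI-A+B_2F)^{-1}B_2,\qquad M(s)^{-1}=I+F(sI-A)^{-1}B_2,
$$
and consider the controller
$$
\begin{aligned}
\dot{\hat x}&=A\hat x+B_2\mathcal Du+L(y-C_2\hat x),\qquad \zeta=\mathcal Du+F\hat x,\\
u&=(I-G)u-\sum_{k=1}^NH_k\,\mathcal D^{k-1}\zeta.
\end{aligned}\tag{11}
$$
The filter $[\,I-G,\ -H_1,\dots,-H_N\,]$ is real and strictly proper. It is realized as $C_K(\rho)(sI-A_K)^{-1}B_K$, with $A_K$ Hurwitz and $C_K$ continuous.

**Lemma 3.** *The system (11) is an $N$-loop controller. It tolerates $\bar\tau$ if, for every $\rho$,*
$$
\det\Big(GM+\sum_{k=1}^NH_ke^{-ks\tau}\Big)\ne0\qquad\text{on }\bar{\mathbf C}_+\times[0,\bar\tau].\tag{12}
$$

*Proof:* Put $v_1=u$ and $v_k=\mathcal D^{k-2}\zeta$ for $2\le k\le N$. Substituting $\mathcal Dv=v-(v-\mathcal Dv)$ gives (2) with strictly lower triangular $D_{c2}$.

For constant $(\rho,\tau)$ the observer error decouples. The remaining loop has return difference $G+\sum_kH_kz^kM^{-1}$. Since $\det M^{-1}=\det(sI-A+B_2F)/\det(sI-A)$, the characteristic function is the determinant in (12) multiplied by
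$$
\det(sI-A+LC_2)\,\det(sI-A+B_2F)\,\det(sI-A_K).
$$
The closed loop is a retarded equation. Such an equation is exponentially stable when it has no characteristic root in $\bar{\mathbf C}_+$ [13], so every frozen loop is exponentially stable.

Now let $(\rho,\tau)$ vary, and let $\varphi_k$ be the $k$th iterate of $t\mapsto t-\tau(t)$. For $t\ge N\bar\tau$, the closed-loop state obeys
$$\dot\xi(t)=\sum_{k=0}^N\mathsf A_k(t)\,\xi(\varphi_k(t)).$$
Each $\mathsf A_k(t)$ is a continuous function of $\rho(\varphi_0(t)),\dots,\rho(\varphi_N(t))$. Write $|\xi|_t$ for the maximum of $|\xi|$ on $[t-2N\bar\tau,t]$.

Fix $(\rho_0,\tau_0)$, and choose a time $t_*$ over which its frozen equation reduces this norm by a factor of four. For $t_0\ge2N\bar\tau$, Gronwall's inequality bounds $|\xi|$ and $|\dot\xi|$ on $[t_0-N\bar\tau,t_0+t_*]$ by a fixed multiple of $|\xi|_{t_0}$.

Suppose that $(\rho,\tau)$ stays within $\epsilon$ of $(\rho_0,\tau_0)$ on that interval. Then $|\varphi_k(t)-t+k\tau_0|\le N\epsilon$ on $[t_0,t_0+t_*]$. There $\xi$ solves the frozen equation with a forcing term of size $o(1)|\xi|_{t_0}$ as $\epsilon\to0$. For some $\epsilon=\epsilon(\rho_0,\tau_0)>0$, variation of constants therefore gives
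$$|\xi|_{t_0+t_*}\le\tfrac12|\xi|_{t_0}.$$

Finitely many of the corresponding balls of radius $\epsilon/2$ cover $\mathcal P\times[0,\bar\tau]$. For small $r$ and $\nu$, a trajectory that is in one of these balls at $t_0$ stays in the doubled ball throughout the required interval. Iterating the last inequality proves uniform exponential stability. *Q.E.D.*

**Theorem 2.** *Let the plant be time-invariant. Let $p_1,\dots,p_m$, with $m\ge1$, be the unstable roots of the minimal polynomial of $A$, listed with multiplicity. If (7) holds, the following procedure gives an $m$-loop controller that tolerates $\bar\tau$.*

**Step 1.** *Obtain $T_i$ for each $p_i$ from Lemma 2, using conjugate coefficients for conjugate poles.*

**Step 2.** *Expand*
$$
f(s,z)=\prod_{i=1}^m\big[1-T_i(s)(1-z)\big]=\sum_{k=0}^mf_k(s)z^k.\tag{13}
$$

**Step 3.** *Implement (11) with $G=f_0M^{-1}$ and $H_k=f_kI$.*

*Consequently, $\tau_m=\tau_\infty=\min_ih(p_i)$.*

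*Proof:* The complex factors in (13) occur in conjugate pairs, so every $f_k$ is real and stable. The functions $f_0-1,f_1,\dots,f_m$ are strictly proper.

The function $f_0=\prod_i(1-T_i)$ vanishes at the $p_i$ with at least their multiplicities. It therefore cancels all unstable poles of $(sI-A)^{-1}$, and $I-G$ is stable and strictly proper. Finally,
$$GM+\sum_kH_kz^k=fI,$$
so (9) implies (12). Lemma 3 and Theorem 1 complete the proof. *Q.E.D.*

In an LPV plant, poles can collide or cross the imaginary axis as $\rho$ changes. To interpolate between frozen designs, we first move them into a convex set, at the cost of more loops.

**Theorem 3.** *Under Assumption 1, some exact-memory controller with finitely many loops tolerates $\bar\tau$ if and only if (7) holds. Thus*
$$
\tau_\infty=\inf\{h(p):\ p\text{ is an unstable eigenvalue of }A(\rho),\ \rho\in\mathcal P\},
$$
*where $\inf\emptyset=\infty$.*

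*Proof:* Necessity is Theorem 1. For sufficiency, let $\mathcal A_0$ be the algebra of finite sums
$$a+\sum_{k\ge0}a_k(s)e^{-ks\tau},$$
where $a\in\mathbf R$ and each $a_k$ is real, stable and strictly proper. Let $\mathcal A$ be its closure in the supremum norm on $\bar{\mathbf C}_+\times[0,\bar\tau]$.

Fix $\rho_0$ and take $f$ from (13), with $f=1$ if $A(\rho_0)$ is Hurwitz. The function $f(s,e^{-s\tau})$ has no zeros and tends uniformly to 1 as $|s|\to\infty$. Its modulus is therefore at least some $\mu>0$.

We claim that $1/f\in\mathcal A$. Define
$$f^0=1,\qquad f^t=f(s/t,e^{-s\tau})\quad(0<t\le1).$$
This path in $\mathcal A_0$ is norm-continuous. Continuity at $t=0$ follows from
$$|T_i(s/t)(1-e^{-s\tau})|\le t\bar\tau\|sT_i\|_\infty.$$
Moreover $|f^t|\ge\mu$, since $f^t$ is the original function evaluated at $s/t$ with delay $t\tau$. If $f^t$ is invertible in $\mathcal A$, its inverse has norm at most $1/\mu$. A Neumann series then inverts every $f^{t'}$ with $\|f^{t'}-f^t\|<\mu$. Finitely many such steps lead from $t=0$ to $t=1$, which proves the claim.

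We can thus choose $\psi\in\mathcal A_0$ with $\|\psi f-1\|<1/2$. Its constant $a$ can be taken to be 1, since $1/f\to1$ at infinity. Expand $\psi f=\sum_k\tilde f_kz^k$, and put $G=\tilde f_0M_{\rho_0}^{-1}$ and $H_k=\tilde f_kI$. Because $\tilde f_0$ is a stable multiple of $f_0$, the functions $I-G$ and $H_k$ are stable and strictly proper.

The map $\rho\mapsto M_\rho$ is continuous in $\|\cdot\|_\infty$. Hence, for all $\rho$ near $\rho_0$,
$$
\sup_{s,\tau}\Big\|GM_\rho+\sum_kH_ke^{-ks\tau}-I\Big\|<1.\tag{14}
$$
Cover $\mathcal P$ by finitely many such neighborhoods and take a subordinate partition of unity. Run the corresponding filters in parallel, and weight their outputs by the partition functions. The result has the form (11). Condition (14) is convex in the filter, so it holds for every $\rho$. It implies (12), and Lemma 3 applies. *Q.E.D.*

**Remark 1.** The boundary $h(p)=\bar\tau$ of the admissible pole region is the curve
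$$
\bar\tau p=\frac{\theta^2}{1-j\theta-e^{-j\theta}},\qquad|\theta|\le2\pi.\tag{15}
$$
It runs from $-2\pi j$ through $2$ to $2\pi j$. To see this, write $1/(\bar\tau p)=\alpha_1+j\alpha_2$ with $\alpha_1>0$, and let $\theta=\bar\tau\omega$. The inequality $\beta_p(\omega)/\omega\le\bar\tau$ holds strictly for $|\theta|\ge2\pi$. For $|\theta|<2\pi$ it reads
$$(1+\alpha_2\theta)/\alpha_1\ge\theta\cot(\theta/2).$$
The right side is strictly concave, so $h(p)=\bar\tau$ exactly when the line on the left is tangent to it. Tangency at $\theta$ gives $\alpha_1=(1-\cos\theta)/\theta^2$ and $\alpha_2=(\sin\theta-\theta)/\theta^2$, which is (15).

**Remark 2.** The limit comes from the spacing of the stored samples. Take a time-invariant plant with constant delay $\tau$, and let the loops delay by $\tau/l$ for a fixed integer $l\ge1$. With any finite number of loops allowed, the margin is then exactly $l\min_ih(p_i)$.

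For the upper bound, split the plant delay into $l$ equal parts, assign $l-1$ of them to the controller, and apply Theorem 1. For the lower bound, design $f$ for $\bar\tau/l$, put $z=e^{-s\tau/l}$, and expand $f(s,z)^l=\sum_kg_kz^k$. The coefficients $g_0,\dots,g_{l-1}$ are stable multiples of $f_0$. Replace the last line of (11) by $u=(I-G)u-H\zeta$, where
$$G=\sum_{k<l}g_kz^kM^{-1},\qquad H=\sum_{k\ge l}g_kz^{k-l}I.$$
Then $GM+z^lH=f(s,z)^lI$, and the determinant calculation in Lemma 3 gives stability.

### 3.2 Control with a Fixed Number of Loops

When $N$ is fixed, the unstable poles must share the available loops. For fixed $\rho$, let $R$ be the largest modulus of the unstable eigenvalues of $A$. Let $E$ be the sum of their real parts, counted with algebraic multiplicity.

**Theorem 4.** *Under the stability hypothesis of Theorem 1, an $N$-loop controller satisfies, for every $\rho$,*
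$$
\bar\tau E\le2Nn_u.\tag{16}
$$
*The constant 2 cannot be reduced for any $N$ or $n_u$. For a time-invariant plant with $R>0$,*
$$
\tau_N\ge\frac1{6R+2E/N}.\tag{17}
$$
*If this plant has a single input, then $\tfrac16\le\tau_N\,(R+E/N)\le2\pi+2$.*

*Proof:* Scale time so that $\bar\tau=2$, and put $\ell=Nn_u$. If $\operatorname{Re}q=1$, then $h(q)\le2$ by (5). In that case $\bar q=2-q$, so
$$b_q(s)=1-\frac{2s}{\lambda},\qquad\lambda=q(s+2-q).$$
Use this formula for $\lambda$ at every complex $q$, and define the polynomial
$$P(s,q)=\lambda^\ell\,\chi(s,1-2s/\lambda).$$
For $s\in\bar{\mathbf C}_+$, it has degree $2\ell$ in $q$, with leading coefficient $(-1)^\ell\chi(s,1)\neq0$. By Lemma 1, it has no root on the line $\operatorname{Re}q=1$. At $s=0$ its roots are $0$ and $2$, each with multiplicity $\ell$. By continuity, it has exactly $\ell$ roots $q_1(s),\dots,q_\ell(s)$ to the left of that line for every $s\in\bar{\mathbf C}_+$.

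The polynomial is invariant under $q\mapsto s+2-q$, which takes these roots to the right of the line. Therefore
$$P(s,q)=\chi(s,1)\prod_{k=1}^\ell(q-q_k)(s+2-q_k-q).$$
Setting $q=s$ gives
$$
(2s)^\ell\chi(s,0)=\chi(s,1)\prod_{k=1}^\ell(s-q_k)(2-q_k).\tag{18}
$$

Now define
$$
\Theta(s)=\prod_{k=1}^\ell\frac{s-q_k(s)}{s+2-q_k(s)},\qquad\operatorname{Re}s>0.
$$
This function is holomorphic, because it is symmetric in a group of roots that stays separated from the others. Each factor has modulus less than 1, since $\operatorname{Re}(s+1-q_k)>0$. By (18), $\Theta$ vanishes at every eigenvalue $p$ of $A$ with $\operatorname{Re}p>0$, with at least its algebraic multiplicity. Dividing out the Blaschke factors gives, for real $x\to+\infty$,
$$
|\Theta(x)|\le\prod_{\operatorname{Re}p>0}\Big|\frac{x-p}{x+\bar p}\Big|=1-\frac{2E}x+O(x^{-2}).
$$
On the other hand, $|x+2-q_k|>x$, so $|\Theta(x)|\ge(1-2/x)^\ell$ for $x>2$. Comparing the two estimates gives $E\le\ell$, which is (16).

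For sharpness, take $n_u$ decoupled copies of $(s-p)^{-N}$ with $p>0$. Theorem 2 gives $\tau_N=2/p=2Nn_u/E$.

To prove (17), divide the unstable eigenvalues into $N$ groups. Add each real eigenvalue or conjugate pair in turn to the group with the smallest current sum of real parts. Every group $Z$ then has sum $E_Z\le E/N+2R$. Put
$$T_Z(s)=1-\prod_{p\in Z}\frac{s-p}{s+\bar p+\epsilon},\qquad\epsilon>0.$$
This function is real, stable and strictly proper. Each fraction has modulus at most 1 on the imaginary axis, so $|T_Z(j\omega)|\le2$. For $|\omega|>R$, telescoping the product gives
$$|T_Z(j\omega)|\le\frac{2E_Z+|Z|\epsilon}{|\omega|-R}.$$
Together these estimates yield
$$\|sT_Z\|_\infty\le2R+2E_Z+|Z|\epsilon\le6R+2E/N+|Z|\epsilon.$$
If $\bar\tau(6R+2E/N)<1$, every $T_Z$ therefore satisfies (9) for small $\epsilon$. The product $\prod_Z(1-T_Z)$ cancels all unstable poles of $(sI-A)^{-1}$. Steps 2 and 3 of Theorem 2, applied to these $N$ functions, prove (17).

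The final assertion combines (17) with $\tau_NE/N\le2$ and $\tau_NR\le2\pi$. The last inequality follows from (5) and (7). *Q.E.D.*

**Corollary 1.** *For the plant $(s-p)^{-m}$ with $p>0$, we have $\tau_\infty=2/p$, and $\tau_N=\tau_\infty$ if and only if $N\ge m$. Moreover, $\tau_1\le\tau_\infty/m$.*

*Proof:* Theorem 2 gives $\tau_m=\tau_\infty=2/p$, and (16) gives $\tau_N\le2N/(mp)$. *Q.E.D.*

Conditions (7) and (16) use only constant trajectories, so they also cover gains that depend on $\dot\rho$, as in [4]. No choice of IQC multipliers or Lyapunov functions can certify exponential stability beyond them.

## 4 Numerical Study

Table 1 evaluates the results for single-input time-invariant plants satisfying Assumption 1. The entries do not depend on the plant zeros. The value $h(2+j\pi)=\pi^2/(4+\pi^2)\approx0.712$ comes from (15) with $\theta=\pi$.

**Table 1.** Delay margins with one loop and with several loops.

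| Unstable poles | Upper bound on $\tau_1$ | $\tau_\infty$ | Loops that suffice |
|---|---|---|---|
| $1$ | $2$ | $2$ | 1 |
| $1,\ 2,\ 3$ | $1/3$ | $2/3$ | 3 |
| $2\pm j\pi$ | $0.5$ | $0.712$ | 2 |
| $1,\ 2\pm j\pi,\ \pm5j$ | $0.4$ | $0.712$ | 5 |
| $1$, with multiplicity 10 | $0.2$ | $2$ | 10 |

For the last row, apply Lemma 2 with $\omega_2=0.5$ and $\epsilon=0.1$. Each factor of (13) then has a numerator proportional to
$$(s-1)(1+0.1s)+\sqrt{1.0025}\,(s+1)e^{-s\tau}.$$
Condition (10) holds for $\tau<4\arctan0.5-2\arctan0.05\approx1.7547$. Ten loops therefore tolerate $\bar\tau=1.75$, while (16) shows that at least nine are necessary. This design addresses stability only. Its sensitivity may be large and its admissible rate $r$ very small.

In the LPV example of [4], the frozen characteristic polynomial is
$$s^2+(3-0.1\rho)s+2(1+0.2\rho),\qquad\rho\in[-5,5].$$
Its only unstable root is $0$, at $\rho=-5$, and that mode is controllable and observable. Theorem 3 gives $\tau_\infty=\infty$, so the stability limits found here do not appear in that example.

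## 5 Conclusions

For stabilizable and detectable LPV plants with sufficiently slow variations, the delay margin of exact-memory control with any finite number of loops is the infimum of the single-pole bounds $h(p)$. One loop per unstable pole is enough for a time-invariant plant, and is necessary in the worst case. The single-loop structure can fall short of this margin by an arbitrarily large factor.

Three quantities remain undetermined: the margin at prescribed positive rates, the exact value of $\tau_N$ for a general plant with fewer loops than unstable poles, and the least number of loops needed in the LPV case.
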